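# Limits on the choice of test functions in Stein's method of moments for local dependency exponential random graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's method of moments gives one estimator for each choice of test functions, and maximum pseudo-likelihood is one of them. We show that this freedom can be of almost no use. Consider a one-parameter structural balance model with blocks of $M$ vertices and parameter $\beta$ in a compact subinterval of $(0,\infty)$. As $M$ grows, the asymptotic variance of maximum likelihood stays bounded, while that of pseudo-likelihood is of order $e^{\beta M}/M^4$. We prove that, for the Glauber Stein operator, no choice of parameter-free test functions improves on pseudo-likelihood by more than a factor $1+O(1/M)$, outside a set of parameters which depends on the choice and has measure $O(M^{-1/2})$. In a companion model the same holds, with exceptional measure $O(n^4r/M)$, for optimal combinations of $n$ estimating equations whose operators resample $r$ edges at a time. In contrast, $r=M-1$ suffices for bounded variance. We also halve the exponent in the within-block concentration bound of Fischer, Reinert and Xu, and show that fixed test functions cannot lower it further.

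**Keywords:** Local dependency exponential random graph model; Stein's method of moments; pseudo-likelihood; lower bounds; structural balance

## 1 Introduction

Exponential random graph models describe a network through a few summary statistics, such as counts of edges and triads [8]. Their normalising constant can rarely be computed. Estimators which avoid it are therefore widely used, above all the maximum pseudo-likelihood estimator (MPLE) of [3]. It is natural to ask how much accuracy such estimators must give up relative to the maximum likelihood estimator (MLE).

The local dependency exponential random graph model (LERGM) of [21] is a convenient setting for this question, since it splits the network into $K$ independent blocks of at most $M$ vertices. Rates for the MLE in this model are given in [22]. Fischer, Reinert and Xu [7] apply Stein's method of moments [6] to the LERGM, using the Glauber dynamics Stein operator of [20]. Every collection of test functions gives an estimating equation, and the sufficient statistics give the MPLE. For the MPLE they prove an error bound of order
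$$K^{-1/2}M^{5+C_W}\exp\big(R_WL_WM^{C_W}\big),\tag{1}$$
where $R_W$ bounds the parameter and $L_WM^{C_W}$ bounds the effect of one edge on the statistic. They note that many other test functions are available [7, Remark 3.2]. Can another choice remove the exponential factor, at least when the MLE does not need it?

There are reasons to hope so. Parameter-dependent test functions can attain full efficiency [6]. In continuous models, combining several test functions improves on score matching [13, 18]. The negative results known to us concern particular methods. Score-based methods can be blind to mixing proportions [23]. Closest to our work, [12] proves that score matching can be very inefficient in the presence of a sparse cut, and relates pseudo-likelihood to the mixing of Glauber dynamics. For dense random graphs, [17] shows that the pseudo-likelihood can be ill-conditioned. None of these results covers all test functions. Indeed, no argument at a single parameter value can do so, because at each value some fixed test function is fully efficient.

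In this paper we prove a lower bound for all parameter-free test functions by letting the parameter vary. We use two one-parameter models of structural balance, in which a typical block consists of two factions. For $\beta$ in a compact subinterval of $(0,\infty)$, the Fisher information per block is of order one, while the Godambe information of the MPLE is of order $M^4e^{-\beta M}$.

The first model is built from edge and triad counts. There, every Stein estimating equation whose operator resamples a bounded number of edges has at most $1+O(1/M)$ times the information of the MPLE, outside a set of parameters of measure $O(M^{-1/2})$. The second model is built from the line index of balance. There we allow optimal combinations of $n$ equations which resample $r$ edges at a time, and the exceptional set has measure $O(n^4r/M)$. Resampling $M-1$ edges recovers information of order one, so the threshold for $r$ in this model is of order exactly $M$. Finally, we show that the exponential in (1) can be replaced by its square root. The lower bound implies that no smaller power is possible in general, whichever fixed test functions are used.

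The idea is the following. To detect the relative weights of two factional splits, a Stein function must carry a nearly constant flux out of the well around each split. The fluxes through successive shells of a well involve very different powers of $e^{-\beta}$, and so they can be nearly equal only for few values of $\beta$. The same argument gives a general statement for integer-valued statistics with deep wells.

Section 2 introduces the two models. Section 3 defines the class of estimators and develops the flux argument. Section 4 contains the main lower bound, Theorem 4.2, and the concentration results. Two auxiliary lemmas are proved in the Appendix.

## 2 Local dependency models of structural balance

We keep the notation of [7] where possible. A block has $M$ vertices, $E$ is its set of $N=\binom M2$ possible edges (dyads), and $\mathbb X=\{0,1\}^E$. For $x\in\mathbb X$ and $S\subset E$, let $x^S$ be $x$ with the dyads in $S$ flipped. We write $d_H$ for the Hamming distance and $U(x,\rho)$ for the closed Hamming ball of radius $\rho$. The number of edges is $\mathcal E(x)$, the change in $s$ when dyad $m$ goes from absent to present is $\Delta_ms$, and $\sigma(t)=1/(1+e^{-t})$.

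Except in Theorem 4.5, all $K$ blocks have the same size and the same real statistic $s$. The within-block subgraphs $X_1,\dots,X_K$ are then independent copies of a graph $X$ with density
$$p_\beta(x)=\frac{e^{\beta s(x)}}{Z}=\frac{q^{u(x)}}{Z},\qquad u=-s,\quad q=e^{-\beta}.$$
The between-block subgraphs are independent of these and have their own parameter, so they play no role.

Throughout, $0<a<R$ are fixed and $\beta\in I=[a,R]$. The positive constants $c,C,M_0$, and those implied by $O(\cdot)$, depend only on $a$ and $R$ unless indicated otherwise. "Measure" means Lebesgue measure.

Read edges as friendly ties and non-edges as hostile ties. A triad is *unbalanced* if it spans zero or two edges, and $T(x)$ is the number of unbalanced triads. The set $\mathbb B$ of *balanced* graphs consists of the disjoint unions of two cliques, called factions, one of which may be empty [5]. The *line index* is $\ell(x)=d_H(x,\mathbb B)$, see [11].

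**Definition 2.1** (Balance models). Let $\mathcal E_0=N-\lfloor M^2/4\rfloor$. The *triad model* and the *line index model* are given, respectively, by
$$u=T+\mathcal E-\mathcal E_0\qquad\text{and}\qquad u=(M-2)\ell+\mathcal E-\mathcal E_0 .$$

The count $T$ is an affine combination of the edge, 2-star and triangle counts, so the triad model is a Markov graph in the sense of [8]. In physics it is known as the Heider model with an external field [4]. We use three elementary facts, valid in both models.

* **(B1)** Two distinct balanced graphs differ on all dyads of a cut, hence on at least $M-1$ dyads. So for $\rho<(M-1)/2$ the balls $U(x,\rho)$, $x\in\mathbb B$, are disjoint, and $\ell=d_H(x,\cdot)$ on $U(x,\rho)$.
* **(B2)** If $x\in\mathbb B$ has factions of sizes $j$ and $M-j$, then $u(x)=\lfloor (j-M/2)^2\rfloor$. Deleting an edge of $x$ raises $u$ by $M-3$, and adding one raises it by $M-1$. On all of $\mathbb X$ we have $|\Delta_mu|\le M-1$ and $|u|\le M^3$.
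* **(B3)** If $x\in\mathbb B$ and $d_H(x,y)=i$, then $i(M-1-i)\le T(y)\le i(M-2)$. Indeed, a triad of $y$ is unbalanced exactly when it contains an odd number of flipped dyads. Each dyad lies in $M-2$ triads, and two dyads share at most one.

The scale of our results is
$$\kappa=\kappa_M(\beta)=\tfrac12M^4\cosh(\beta)\,e^{-\beta(M-2)}.$$
The next lemma is proved in Appendix A.

**Lemma 2.2.** *In both models, the following hold for $M\ge M_0$ and $\beta\in I$.*

*(i) For each $x\in\mathbb B$, the graphs $y\neq x$ having $x$ as a nearest balanced graph have total probability at most $CM^2q^Mp_\beta(x)$. Moreover $\mathbb P(\ell\ge2)\le q^{3M/2}$.*

*(ii) We have $\mathbb P(\ell=0,u=v)\le 2q^v$ for all $v\ge0$. This probability is at least $c$ for the two smallest values of $u$ on $\mathbb B$.*

*(iii) Each of $M^2\,\mathbb P(\ell=1)$, $M\,\mathbb E[u\mathbf 1\{\ell=1\}]$ and $\mathbb E[u^2\mathbf 1\{\ell\ge1\}]$ equals $(1+O(1/M))\kappa$.*

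## 3 Stein's method of moments

In this section the statistic $s$ is arbitrary. For $F\subset E$ and $f:\mathbb X\to\mathbb R$, put
$$\mathcal A^F_\beta f(x)=\mathbb E_\beta\big[f(X)\mid X=x\text{ outside }F\big]-f(x).$$
This function has mean zero under $p_\beta$ and does not involve $Z$.

**Definition 3.1** (Local Stein function). An *$r$-local Stein function* is
$$\Psi_\beta=\sum_{k=1}^K\psi_{k,\beta}(X_k),\qquad \psi_{k,\beta}=\sum_{F\subset E,\ |F|\le r}\mathcal A^F_\beta f_{k,F}.$$
The test functions $f_{k,F}:\mathbb X\to\mathbb R$ are deterministic and do not depend on $\beta$. They are otherwise arbitrary, and may depend on $M$ and $K$. A Stein estimator is a root of $\beta\mapsto\Psi_\beta$.

We measure accuracy by the Godambe information per block [9]. For one Stein function, and for several, it is
$$J_\beta(\Psi)=\frac{(\mathbb E_\beta\,\partial_\beta\Psi_\beta)^2}{K\,\mathbb E_\beta\Psi_\beta^2},\qquad J_\beta(\Psi^1,\dots,\Psi^n)=\sup_{\gamma\in\mathbb R^n}J_\beta\Big(\sum_j\gamma_j\Psi^j\Big),$$
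with $0/0=0$. The optimal weights $\gamma$ may depend on $\beta$.

**Remark 3.2.** The choice $r=1$, $f_{k,F}=f_k$ gives the within-block estimating functions of [7]. The further choice $f_k=s$ gives the pseudo-likelihood function $\Psi^{\rm PL}$, and $KJ_\beta(\Psi^{\rm PL})$ is the square of the scaling $Q_W$ in [7, Section 4.2]. Larger $r$ includes the conditional composite likelihoods of [14]. All of these are time-invariance estimating functions in the spirit of [2].

If all blocks use the same test functions and $J_\beta>0$, then $1/J_\beta$ is the asymptotic variance of a consistent root as $K\to\infty$. For several functions, it is the asymptotic variance of the optimally weighted generalised method of moments [10].

For $w:\mathbb X\to\mathbb R$, define the *flux* and two norms by
$$\Phi(\Psi,w)=\frac1K\sum_k\mathbb E_\beta[\psi_{k,\beta}(X)w(X)],\qquad\|\Psi\|^2=\frac1K\sum_k\mathbb E_\beta\psi_{k,\beta}(X)^2,\qquad\|w\|^2=\mathbb E_\beta w(X)^2.$$
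Differentiating $\mathbb E_\beta\psi_{k,\beta}=0$ gives $\mathbb E_\beta\partial_\beta\psi_{k,\beta}=\mathbb E_\beta[\psi_{k,\beta}u]$. Together with independence of the blocks and the Cauchy–Schwarz inequality, this yields
$$J_\beta(\Psi)=\frac{\Phi(\Psi,u)^2}{\|\Psi\|^2},\qquad|\Phi(\Psi,w)|\le\|\Psi\|\,\|w\|.\tag{2}$$

The graphs which agree with a given graph outside $F$ form a *subcube* $Q$ of dimension $|F|$. Write $Z_Q=\sum_{y\in Q}q^{u(y)}$. Summing conditional covariances over the subcubes with free set $F$ gives
$$\mathbb E_\beta[w\,\mathcal A_\beta^Ff]=-\frac1{2Z}\sum_Q\sum_{y,z\in Q}\frac{q^{u(y)+u(z)}}{Z_Q}\,\big(f(z)-f(y)\big)\big(w(z)-w(y)\big).\tag{3}$$
We call the function $q^{u(y)+u(z)}/Z_Q$ a *conductance of $w$* if $\dim Q\le r$, $y,z\in Q$ and $w(y)\ne w(z)$. By (3), $Z\,\Phi(\Psi,w)$ is a linear combination of conductances of $w$ with coefficients that do not depend on $\beta$. Our lower bounds use no other property of the test functions.

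**Proposition 3.3.** *Let $w_0,\dots,w_n$ be functions on $\mathbb X$, let $g>0$, let $D\ge1$ be an integer, and let $\Pi$ be a positive function of $q$. Suppose that every conductance of $w_i$ has the form $q^{ig}P(q)/\Pi(q)$, with $P$ a polynomial of degree at most $D$. Let $\Psi^1,\dots,\Psi^n$ be $r$-local Stein functions. Then, for all $\beta\in I$ outside a set of measure at most $Cn^3D/g$, every linear combination $\Psi$ of $\Psi^1,\dots,\Psi^n$ satisfies*
$$|\Phi(\Psi,w_0)|\le2\|\Psi\|\max_i\|w_i-w_0\|.$$

*Proof.* By (3), $Z\Pi\,\Phi(\Psi^j,w_i)=q^{ig}P_{ij}(q)$ for polynomials $P_{ij}$ of degree at most $D$. We look for polynomials $A_0,\dots,A_n$ of degree at most $nD$ such that $\sum_iA_iP_{ij}=0$ for $j=1,\dots,n$. This is a homogeneous linear system with $(n+1)(nD+1)$ unknowns and $n(nD+D+1)$ equations. There is one more unknown than there are equations, so a non-zero solution exists.

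Put $\alpha_i=A_i(q)q^{-ig}$. Then $\sum_i\alpha_i\Phi(\Psi,w_i)=0$ for every $\beta$ and every linear combination $\Psi$. Equivalently,
$$\Big(\sum_i\alpha_i\Big)\Phi(\Psi,w_0)=-\sum_i\alpha_i\,\Phi(\Psi,w_i-w_0).$$
By Lemma B.1, outside a set of measure $Cn^3D/g$ one of the $|\alpha_i|$ exceeds nine times the sum of the others. There $|\sum_i\alpha_i|\ge\frac12\sum_i|\alpha_i|>0$, and (2) gives the claim. ∎

As a first application, Stein functions are nearly uncorrelated with the indicator of any sufficiently deep well, for most parameter values.

**Theorem 3.4.** *Let $h$ be an integer, let $B,\Gamma$ be positive integers, and let $u$ be integer-valued with $|\Delta_mu|\le B$. Let $\mathbb W$ be a union of connected components of $\{u\le h+\Gamma\}$ under single flips. Let $\Psi^1,\dots,\Psi^n$ be $1$-local Stein functions. Then, for all $\beta\in I$ outside a set of measure at most $Cn^4B^2/\Gamma$, every linear combination $\Psi$ satisfies*
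$$|\Phi(\Psi,\mathbf 1_{\mathbb W})|\le3\,\|\Psi\|\,\mathbb P_\beta(u>h)^{1/2}.$$

*Proof.* We may assume $\Gamma\ge n$, since otherwise the exceptional set can be all of $I$. Let $g=\lfloor\Gamma/n\rfloor\ge\Gamma/(2n)$, and let $w_i$ be the indicator of $\mathbb W\cap\{u\le h+ig\}$.

Suppose that $y,z$ are adjacent, $w_i(y)=1$ and $w_i(z)=0$. Then $u(z)>h+ig$, because otherwise $z$ would lie in the component of $y$. The conductance is $q^{u(z)}/(1+q^{u(z)-u(y)})$, where
$$1\le u(z)-h-ig\le u(z)-u(y)\le B.$$
So Proposition 3.3 applies with $\Pi=q^{-h}\prod_{j=1}^B(1+q^j)$ and $D=B^2$. Both $|w_i-w_0|$ and $|\mathbf 1_{\mathbb W}-w_0|$ are at most $\mathbf 1\{u>h\}$, and the result follows from (2). ∎

Theorem 3.4 is informative when $\Gamma\gg B^2$. This condition fails in the balance models, where $B=M-1$ and two balanced graphs can be joined by $M-1$ flips. For these models we look at the conductances more closely.

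## 4 Convergence analysis

### 4.1 Lower bounds for all test functions

We first compare the MLE with the MPLE.

**Theorem 4.1.** *In both models, for $M\ge M_0$ and $\beta\in I$, the Fisher information per block satisfies $c\le\operatorname{Var}_\beta(s(X))\le C$, whereas*
$$J_\beta(\Psi^{\rm PL})=(1+O(1/M))\,\kappa_M(\beta).$$

*Proof.* By Lemma 2.2(ii) and (iii), $\mathbb Eu^2\le C$, and $u$ takes two different integer values with probability at least $c$ each. This gives the bounds on the variance.

For the MPLE, the summand is
$$\psi(y)=\sum_{m\in E}\delta_m\,\sigma(\beta\delta_m),\qquad \delta_m=u(y)-u(y^{\{m\}}).$$
If $\ell(y)=0$, then $|\psi(y)|\le CM^3q^M=O(\kappa/M)$ by (B2). If $\ell(y)=1$, one flip restores balance and has $\delta_m\in\{M-3,M-1\}$. Every other flip has $\delta_m\le-(M-5)$, by (B1) and (B3). Hence $\psi(y)=M+O(1)$. In all cases $|\psi|\le M^3$, so the event $\{\ell\ge2\}$ contributes at most $M^6q^{3M/2}$ in absolute value to $\mathbb E\psi^2$ and to $\mathbb E[\psi u]$. By Lemma 2.2, both expectations equal $(1+O(1/M))\kappa$. Now apply (2). ∎

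The following theorem is our main result.

**Theorem 4.2.** *Let $M\ge M_0$ and $K,n,r\ge1$, and let $\Psi^1,\dots,\Psi^n$ be $r$-local Stein functions. Then*
$$J_\beta(\Psi^1,\dots,\Psi^n)\le\Big(1+\frac CM\Big)J_\beta(\Psi^{\rm PL})$$
*for all $\beta\in I$ outside a set which depends on the test functions and has measure at most*

*(a) $C_rM^{-1/2}$ in the triad model, provided that $n=1$;*

*(b) $Cn^4r/M$ in the line index model.*

*In particular, outside this set the efficiency relative to maximum likelihood is at most $CM^4e^{-\beta M}$.*

*Proof.* **Step 1: reduction to the balanced graphs.** Let $\mathbb B^*=\{x\in\mathbb B:u(x)\le2M\}$. For integers $0\le\rho\le M/4$, put
$$w^{(\rho)}=\sum_{x\in\mathbb B^*}u(x)\,\mathbf 1_{U(x,\rho)}.$$
The balls are disjoint by (B1). Lemma 2.2 gives
$$\|u-w^{(0)}\|^2\le\mathbb E[u^2\mathbf 1\{\ell\ge1\}]+\sum_{v>2M}2v^2q^v\le(1+C/M)\kappa$$
and
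$$\|w^{(\rho)}-w^{(0)}\|^2\le CM^2q^M\sum_{x\in\mathbb B}p_\beta(x)u(x)^2\le C\kappa/M^2.$$
We shall show that, outside a set of the stated measure, every linear combination $\Psi$ satisfies
$$|\Phi(\Psi,w^{(0)})|\le2\|\Psi\|\max_{\rho\le M/4}\|w^{(\rho)}-w^{(0)}\|.\tag{4}$$
Writing $u=w^{(0)}+(u-w^{(0)})$ then gives $|\Phi(\Psi,u)|\le(1+C/M)\sqrt\kappa\,\|\Psi\|$. The theorem follows from this, (2) and Theorem 4.1.

**Step 2: the conductances.** Suppose $\rho+r<(M-1)/2$, and consider a conductance of $w^{(\rho)}$ given by $y,z\in Q$, where $Q$ has free set $F$. After exchanging $y$ and $z$ if necessary, there is $x\in\mathbb B^*$ with $y\in U(x,\rho)$ and $z\notin U(x,\rho)$. Let $o$ be the element of $Q$ which agrees with $x$ on $F$. Then $Q=\{o^S:S\subset F\}$ and
$$d_H(x,o^S)=d_H(x,o)+|S|\le\rho+r.$$
The conductance equals
$$\frac{q^{u(z)}\,q^{u(y)-u(o)}}{\sum_{S\subset F}q^{u(o^S)-u(o)}}.\tag{5}$$

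**Step 3: the triad model.** Write $w^{(\rho)}=\sum_vw_v^{(\rho)}$, where $w_v^{(\rho)}$ collects the terms with $u(x)=v$. By (B2), at most $2\sqrt M$ values of $v$ occur. Step 2 applies equally to each $w_v^{(\rho)}$.

Put $t=q^M$. By (B3), at distance $i$ from $x$ the value of $u$ is $u(x)+iM+e$, for an integer $e$ with $|e|\le i(i+2)$. So, by (5), every conductance of $w_v^{(\rho)}$ has the form
$$q^v\,\frac{t^{\,i}q^{e}}{1+\sum_{\emptyset\ne S\subset F}t^{|S|}q^{e_S}},\qquad\rho+1\le i\le\rho+2r,$$
with integers $e,e_S$ bounded in terms of $\rho$ and $r$ only.

Regard $t$ and $q$ as separate indeterminates. For given $\rho$ and $r$ there are finitely many denominators of this form. Their product $\Pi_\rho(t,q)$ does not depend on $M$. By (3), there is an integer $D(\rho,r)$, depending only on $\rho$ and $r$, such that
$$Z\,\Pi_\rho\,q^{-v}\,\Phi(\Psi,w_v^{(\rho)})=\sum_{i=\rho+1}^{D(\rho,r)}A_{v,\rho,i}(q)\,t^{\,i},\tag{6}$$
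where the $A_{v,\rho,i}$ are Laurent polynomials with exponents in $[-D(\rho,r),D(\rho,r)]$.

Now fix $\rho=D(0,r)$. The sums (6) for the radii $0$ and $\rho$ then involve disjoint sets of powers of $t$. By enlarging $C_r$, we may assume $M$ is so large that $\rho+r\le M/4$ and $1\le\Pi_0,\Pi_\rho\le2$ on $I$.

If all coefficients of both sums vanish, then both fluxes are zero. Otherwise, multiply by a fixed power of $q$ and apply Lemma B.1, with $g=M$, to the terms of the two sums together. Outside a set of measure $C_r/M$, one term exceeds nine times the sum of all the others in absolute value. Hence one of the two sums is at least eight times the other, and one of the two fluxes is at least four times the other, again in absolute value. In every case
$$|\Phi(\Psi,w_v^{(0)})|\le2\,|\Phi(\Psi,w_v^{(\rho)}-w_v^{(0)})|.$$
Sum over $v$. Outside a set of measure $C_rM^{-1/2}$, and for suitable signs,
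$$|\Phi(\Psi,w^{(0)})|\le2\,\Phi\Big(\Psi,\sum_v\pm\big(w_v^{(\rho)}-w_v^{(0)}\big)\Big)\le2\|\Psi\|\,\|w^{(\rho)}-w^{(0)}\|.$$
The last step uses (2) and the fact that the summands have disjoint supports. This proves (4) in case (a).

**Step 4: the line index model.** We may assume $n^4r\le M/8$, since otherwise the exceptional set can be all of $I$. Then $\rho+r<(M-1)/2$ for all $\rho\le M/4$. By (B1), on $U(x,\rho+r)$ we have
$$u(x^S)=u(x)+\sum_{m\in S}b_m,\qquad b_m\in\{M-3,M-1\}.$$
The denominator of (5) is therefore $\prod_{m\in F}(1+q^{b_m})$, which divides
$$\Pi(q)=(1+q^{M-3})^r(1+q^{M-1})^r.$$
The exponent in the numerator lies between $\rho(M-3)$ and $2M+(\rho+2r)(M-1)$. So every conductance of $w^{(\rho)}$ equals $q^{\rho(M-3)}P(q)/\Pi(q)$, with
$$\deg P\le2M+2\rho+4rM\le7rM.$$

Let $\lambda=\lfloor M/(4n)\rfloor$. Apply Proposition 3.3 with $w_i=w^{(i\lambda)}$, $D=7rM$ and $g=\lambda(M-3)\ge M^2/(16n)$. It gives (4) outside a set of measure $Cn^4r/M$. ∎

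Neither the exceptional set nor the restriction on $r$ can be dropped.

**Proposition 4.3.** *In both models, the following hold for $M\ge M_0$.*

*(i) For each $\beta_0\in I$, some $1$-local Stein function has $J_{\beta_0}=\operatorname{Var}_{\beta_0}(s(X))$.*

*(ii) Some $(M-1)$-local Stein function has $J_\beta\ge c$ for all $\beta\in I$.*

*(iii) For a vertex $i$, let $\delta_i(x)=2\deg(i,x)-(M-1)$. The estimating function*
$$\sum_{k=1}^K\sum_{i=1}^M\delta_i(X_k)\,\sigma\big(\beta\,\delta_i(X_k)\big)\tag{7}$$
*has mean zero, and its Godambe information per block is at least $c$ for all $\beta\in I$.*

*Proof.* (i) We follow the idea of [6]. The operator $\sum_m\mathcal A^{\{m\}}_{\beta_0}$ generates an irreducible finite Markov chain, so its range contains every function with mean zero under $p_{\beta_0}$. Choose a test function which it maps to $u-\mathbb E_{\beta_0}u$, and use (2).

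(iii) Let $F_i$ be the set of dyads at vertex $i$. Flipping $F_i$ preserves the parity of every triad. It also preserves $\mathbb B$ and Hamming distances. Hence it preserves $T$ and $\ell$, and $s(x^{F_i})-s(x)=\delta_i(x)$. Conditioning on the unordered pair $\{X,X^{F_i}\}$ gives
$$\chi_i:=\delta_i\,\sigma(\beta\delta_i)=\mathbb E\big[s(X)\mid\{X,X^{F_i}\}\big]-s(X).$$
It follows that $\mathbb E\chi_i=0$ and
$$\mathbb E\chi_i^2=\mathbb E\,\partial_\beta\chi_i=\mathbb E[\delta_i^2\sigma'(\beta\delta_i)]=:\eta,$$
where $\eta$ does not depend on $i$, by symmetry. The information of (7) is therefore at least $(M\eta)^2/(M^2\eta)=\eta$. On the event $\{\ell=0,u=0\}$, at least a third of the vertices have $\delta_i\in\{-1,-2\}$. So $\eta\ge c$ by Lemma 2.2(ii).

(ii) Take $\psi_{k,\beta}=\mathcal A_\beta^{F_1}s$. By (2), $J_\beta$ is the expected conditional variance of $s(X)$ given the dyads outside $F_1$. The pair $\{X,X^{F_1}\}$ determines these dyads, so $J_\beta\ge\mathbb E\chi_1^2=\eta$. ∎

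**Remark 4.4.** In these models the remedy is thus to change the Stein operator, and (7) needs only the degrees. The vertex move behind it is used for simulation in [4]. The principle that better dynamics give better estimators appears in [12, 19].

In the line index model with $n$ fixed, any $r=o(M)$ loses an exponential factor on all but a vanishing part of $I$, while $r=M-1$ loses only a constant. We do not know whether the bound in Theorem 4.2(b) also holds in the triad model.

### 4.2 Concentration bounds

We now return to (1). For the next theorem only, consider a general LERGM with blocks of at most $M$ vertices, within-block statistics $s_k$ with values in $\mathbb R^{d_1}$, and true within-block parameter $\beta^\star$. Here $\|\cdot\|$ is the Euclidean norm. The within-block parts of Assumptions 4.2, 4.4 and 4.5 of [7] read
$$\|\beta^\star\|<R_W,\qquad\|\Delta_ms_k\|\le B:=L_WM^{C_W},\qquad\sum_m\mathbb E\big[\Delta_ms_k\,\Delta_ms_k^\top\big]\succeq\xi_WI_{d_1}\quad\text{for all }k.\tag{8}$$

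**Theorem 4.5.** *Assume (8), and let $\hat\beta$ maximise the within-block pseudo-likelihood over $\|\beta\|\le R_W$. For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$\|\hat\beta-\beta^\star\|\le8\max\{1,2R_WB\}\,M\sqrt{\frac{d_1}{\varepsilon\,\xi_WK}}\;\exp\Big(\frac{R_WB}2\Big).$$

*Proof.* We use the self-concordance argument of [1]. The negative log-pseudo-likelihood has gradient and Hessian
$$g_W(\beta)=\sum_{k,m}\big(\sigma(\langle\beta,\Delta_ms_k\rangle)-X_{k,m}\big)\Delta_ms_k,\qquad\mathcal G_W(\beta)=\sum_{k,m}\sigma'(\langle\beta,\Delta_ms_k\rangle)\,\Delta_ms_k\,\Delta_ms_k^\top,$$
where $X_{k,m}$ is the indicator of edge $m$ in block $k$. Let $H=\mathbb E\,\mathcal G_W(\beta^\star)$. Since $\sigma'(t)\ge e^{-|t|}/4$, we have $H\succeq\lambda I_{d_1}$ with $\lambda=K\xi_We^{-R_WB}/4$.

Put $\eta^2=8d_1N/(\varepsilon\lambda)$. As $N\le M^2/2$, it suffices to show $\|\hat\beta-\beta^\star\|\le\max\{2,4R_WB\}\,\eta$. If $B\eta>1/2$, this follows from $\|\hat\beta-\beta^\star\|\le2R_W$. So assume $B\eta\le1/2$.

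Each summand of $g_W(\beta^\star)$ has mean zero, and its covariance is the mean of the corresponding summand of $\mathcal G_W(\beta^\star)$. Independence between blocks and the Cauchy–Schwarz inequality within blocks give $\operatorname{Cov}(g_W(\beta^\star))\preceq NH$. By Markov's inequality, except with probability $\varepsilon/2$,
$$\|H^{-1/2}g_W(\beta^\star)\|^2\le2d_1N/\varepsilon=\lambda\eta^2/4.$$

Let $Y_k$ be the contribution of block $k$ to $H^{-1/2}\mathcal G_W(\beta^\star)H^{-1/2}$. These matrices are independent and satisfy $0\preceq Y_k\preceq\frac{NB^2}{4\lambda}I_{d_1}$ and $\sum_k\mathbb EY_k=I_{d_1}$. Hence
$$\mathbb E\Big\|\sum_kY_k-I_{d_1}\Big\|_F^2\le\sum_k\mathbb E\operatorname{tr}Y_k^2\le\frac{d_1NB^2}{4\lambda}=\frac{\varepsilon B^2\eta^2}{32}.$$
So $\mathcal G_W(\beta^\star)\succeq H/2$, except with probability at most $\varepsilon/2$.

Assume that both events occur, and let $z=\hat\beta-\beta^\star$. Since $|\sigma''|\le\sigma'$, we have $\mathcal G_W(\beta^\star+tz)\succeq e^{-tB\|z\|}\mathcal G_W(\beta^\star)$ for $t\in[0,1]$. Also $\int_0^1e^{-tb}dt\ge1/(1+b)$ for $b\ge0$. Optimality of $\hat\beta$ on the ball now gives
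$$0\ge\langle z,g_W(\hat\beta)\rangle\ge-\frac{\sqrt\lambda\,\eta}2\,\|H^{1/2}z\|+\frac{\|H^{1/2}z\|^2}{2(1+B\|z\|)}.$$
As $\|H^{1/2}z\|\ge\sqrt\lambda\,\|z\|$, we obtain $\|z\|\le\eta(1+B\|z\|)$, and so $\|z\|\le2\eta$. ∎

By (B2) and Lemma 2.2, for $\beta^\star\in(a,R)$ and $M\ge M_0$ both balance models satisfy (8) with $R_W=R$ and $L_W=C_W=\xi_W=1$. For them, Theorem 4.5 bounds the error of the MPLE by $CM^2e^{RM/2}K^{-1/2}$ with probability at least $1/2$. The next result shows that no fixed choice of test functions improves the exponent.

**Theorem 4.6.** *Fix $r$ and let $M\ge M_0(r)$. Let $\Psi_\beta=\sum_k\psi_\beta(X_k)$ be an $r$-local Stein function whose test functions depend on neither $k$ nor $K$, with $\psi$ not identically zero on $I\times\mathbb X$. Let $\hat\beta_K$ be any estimator which is a root of $\Psi$ whenever it lies in $(a,R)$. Suppose that*
$$\mathbb P_\beta\big(|\hat\beta_K-\beta|\le\tau K^{-1/2}\big)\ge\tfrac12\qquad\text{for all }K\ge1\text{ and all }\beta\in(a,R).\tag{9}$$
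*Then*
$$\tau\ge e^{RM/2-C_r\sqrt M}\ \text{ in the triad model},\qquad\tau\ge c_rM^{-2}e^{RM/2}\ \text{ in the line index model}.$$
*In both models, the MLE over $[-R,R]$ satisfies (9) with $\tau=C$.*

*Proof.* Here $J_\beta(\Psi)$ does not depend on $K$. Let $\theta$ be the bound on the exceptional measure in Theorem 4.2 with $n=1$. For $M\ge M_0(r)$ we have $2\theta<R-a$. Since $\psi_\beta(x)$ is analytic in $\beta$, we have $\mathbb E_\beta\psi_\beta^2>0$ for all but finitely many $\beta\in I$. Choose such a $\beta\in(R-2\theta,R)$ outside the exceptional set. Then
$$J_\beta(\Psi)\le CM^4e^{-(R-2\theta)M}.$$

For large $K$, on the event in (9) the estimator is a root. The function $\partial_b^2\psi_b$ is bounded on $I\times\mathbb X$. So the mean value theorem and the law of large numbers give, on this event,
$$K^{-1/2}|\Psi_\beta|\le\tau\big(|\mathbb E_\beta\partial_\beta\psi_\beta|+o_{\mathbb P}(1)\big).$$
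Let $K\to\infty$ with $M$ fixed. By the central limit theorem, a standard normal variable $\zeta$ satisfies $\mathbb P(|\zeta|\le\tau J_\beta(\Psi)^{1/2})\ge1/2$. Hence $\tau J_\beta(\Psi)^{1/2}\ge2/3$, which gives both lower bounds.

For the MLE $\tilde\beta$, let $\mu(b)=\mathbb E_bs(X)$. This function is increasing. Theorem 4.1, applied with $a/2$ in place of $a$, gives $\mu'\ge c$ on $[a/2,R]$. After decreasing $c$, it follows that $|\mu(b)-\mu(\beta)|\ge c|b-\beta|$ for all $b\in[-R,R]$ and $\beta\in I$. The value $\mu(\tilde\beta)$ is the point of $[\mu(-R),\mu(R)]$ nearest to $\bar s=K^{-1}\sum_ks(X_k)$. Therefore $c|\tilde\beta-\beta|\le|\bar s-\mu(\beta)|$. Since $\operatorname{Var}_\beta(\bar s)\le C/K$, Chebyshev's inequality completes the proof. ∎

**Remark 4.7.** For the MPLE the loss is also visible directly in finite samples. If $KM^2e^{-\beta M}\to0$, then by Lemma 2.2 all blocks are balanced with probability tending to one. In that case $\Psi^{\rm PL}_b<0$ for every $b$, and the MPLE equals the boundary value $R$.

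For general test functions, our lower bounds concern the Godambe information at any $K$, and guarantees which, like (1), hold for all $K$. They do not exclude that a particular test function is accurate over a limited range of $K$.

## A Auxiliary results for Section 2

*Proof of Lemma 2.2.* (i) We first show that $T\ge M\ell/3$, by the standard averaging argument (see [16]). Given a graph $y$ and a vertex, form the balanced graph in which one faction consists of that vertex and its neighbours in $y$. It differs from $y$ exactly on those dyads which form an unbalanced triad with the vertex. Summing over the vertices gives $M\ell(y)\le3T(y)$.

Let $x$ be a nearest balanced graph to $y$, and let $i=\ell(y)$. By (B3), $u(y)-u(x)\ge T(y)-i$ in both models. For $i\ge2$ we have $T(y)\ge2(M-7)$. This follows from (B3) if $i\le6$, and from $T(y)\ge iM/3$ if $i\geq 6$. Taking a convex combination of the two lower bounds on $T(y)$,
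$$T(y)\ge\tfrac32(M-7)+\tfrac1{12}iM\qquad(i\ge2).$$
For $M\ge M_0$, the graphs with $i\ge2$ and nearest balanced graph $x$ therefore have total probability at most
$$p_\beta(x)\,q^{3(M-7)/2}\sum_{i\ge2}\big(Nq^{M/12-1}\big)^i\le p_\beta(x)\,q^{3M/2}.$$
Those with $i=1$ have total probability at most $Nq^{M-3}p_\beta(x)$. Both claims follow, and so does $\mathbb P(\ell=0)=1-O(M^2q^M)$.

(ii) The number of balanced graphs with factions of sizes $j$ and $M-j$ is $\binom Mj$ if $j<M/2$, and $\frac12\binom Mj$ if $j=M/2$. By (B2), each level set of $u$ in $\mathbb B$ is at most twice as large as the level set $\{u=0\}$. The second lowest level set is at least half as large as $\{u=0\}$. The first fact gives
$$\mathbb P(\ell=0,u=v)\le2q^v\,\mathbb P(\ell=0,u=0).$$
Summing over $v$ yields $\mathbb P(\ell=0,u=0)\ge\frac12(1-q)\mathbb P(\ell=0)\ge c$. The second smallest value of $u$ on $\mathbb B$ is $1$ or $2$, so the second fact gives the remaining bound.

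(iii) By (B1) and (B2), for $j=0,1,2$,
$$\mathbb E[u^j\mathbf 1\{\ell=1\}]=\sum_{x\in\mathbb B}p_\beta(x)\Big[\mathcal E(x)\,q^{M-3}(u(x)+M-3)^j+(N-\mathcal E(x))\,q^{M-1}(u(x)+M-1)^j\Big].$$
Both $\mathcal E(x)$ and $N-\mathcal E(x)$ equal $M^2/4+O(M+u(x))$. Also $\frac14M^2(q^{M-3}+q^{M-1})=\kappa/M^2$. Hence the bracket equals
$$M^{j-2}\kappa\,\Big(1+O\big((1+u(x))^3/M\big)\Big).$$
By (i) and (ii), the sum is $(1+O(1/M))M^{j-2}\kappa$. Finally, $\mathbb E[u^2\mathbf 1\{\ell\ge2\}]\le M^6q^{3M/2}=O(\kappa/M)$. ∎

## B Auxiliary results for Sections 3 and 4

We use the weak type inequality of Loomis [15]: there is an absolute constant $C_0$ such that the Hilbert transform of a finite positive measure $\nu$ on $\mathbb R$ exceeds $y>0$ in absolute value on a set of measure at most $C_0\nu(\mathbb R)/y$.

Let $A\ne0$ be a real polynomial of degree at most $D$, with zeros $z_j$. On the real line, $A'(q)/A(q)=\sum_j\operatorname{Re}\,(q-z_j)^{-1}$. Up to sign, each summand is $\pi$ times the Hilbert transform of a probability measure. This measure is a point mass if $z_j$ is real, and a Cauchy distribution otherwise. We thus have the classical estimate
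$$\operatorname{meas}\{q\in\mathbb R:|A'(q)/A(q)|>y\}\le\pi C_0D/y.\tag{10}$$

**Lemma B.1.** *Let $A_0,\dots,A_n$ be real polynomials of degree at most $D$, not all zero, where $n,D\ge1$. Let $g\ne0$, and put $\alpha_i=A_i(q)q^{ig}$ with $q=e^{-\beta}$. For all $\beta\in I$ outside a set of measure at most $Cn^2D/|g|$, there is an index $i$ such that*
$$|\alpha_i|>9\sum_{j\ne i}|\alpha_j|.$$

*Proof.* Discard the indices with $A_i=0$, and the finitely many $\beta$ at which one of the remaining polynomials vanishes. For a remaining pair $i<j$, let
$$\varphi(\beta)=\frac1{j-i}\log\Big|\frac{\alpha_j}{\alpha_i}\Big|,\qquad\text{so that}\qquad\varphi'(\beta)=-g-\frac q{j-i}\Big(\frac{A_j'(q)}{A_j(q)}-\frac{A_i'(q)}{A_i(q)}\Big).$$
Both $A_iA_j$ and $A_iA_j\varphi'$ are polynomials in $q$ of degree at most $2D$. Hence $I$ splits into at most $4D+1$ intervals, in whose interiors $\varphi$ is smooth and monotone. In each of them, the set where $|\varphi|\le3$ and $|\varphi'|\ge|g|/2$ has measure at most $12/|g|$.

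If $|\varphi'|<|g|/2$, then $|A'(q)/A(q)|>|g|/4$ for $A=A_i$ or $A=A_j$. By (10), and since $|d\beta/dq|\le e^R$, this happens on a subset of $I$ of measure at most $CD/|g|$. Altogether, $\{|\varphi|\le3\}$ has measure at most $CD/|g|$.

Remove these sets for all pairs. For a remaining $\beta$, let $i$ maximise $|\alpha_i|$. Then $|\alpha_j|\le e^{-3|j-i|}|\alpha_i|$ for all $j$, and so
$$\sum_{j\ne i}|\alpha_j|\le\frac{2}{e^3-1}\,|\alpha_i|<\frac{|\alpha_i|}9.\qquad∎$$
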